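# How Much a Large Neighborhood Can Save in Feasible and Infeasible Interior-Point Methods for Linear Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the number of steps that a large neighborhood can save on any single solvable linear optimization problem. Suppose that a polygon with $N$ segments leaves a centered starting point and reduces the barrier parameter and the residuals, at the same rate, by the factor $e^{-L}$. Suppose also that the barrier function of a kernel $\psi_q$, $q\ge2$, stays below $\tau\ge2$ along it. We show that one full-Newton step algorithm, which remains in a small neighborhood and knows neither $q$ nor $\tau$, achieves the same reduction in
$$O\big(N\sqrt\tau\log\tau+\min\{N\tau,\sqrt{N\tau L}\}\big)$$
iterations, each solving $O(\log(2+L))$ Newton systems. The bound does not contain the dimension $n$. For large $\tau$ and $L\ge1$ it is attained, up to a constant factor, with $N\le2$. A variant covers other kernels, including the logarithmic one. For feasible starts and the usual wide neighborhood of fixed width, it lowers the known factor $O(n^{3/2}\log n)$ between iterations and segments to $O(n)$, which is optimal for small-neighborhood methods.

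**Keywords** Linear optimization · Infeasible interior-point methods · Kernel functions · Straight line complexity

**Mathematics Subject Classification** 90C05 · 90C51

## 1 Introduction

We study the linear optimization (LO) problem (P) and its dual (D), stated in Sect. 3. Both are assumed to be feasible.

Feasible interior-point methods follow the central path, and infeasible interior-point methods (IIPMs) follow a homotopy path. Either path can be followed in a small or in a large neighborhood. Asadi and Roos [1] tried to accelerate the full-Newton step IIPM of Roos [2] by letting a kernel-based barrier function [3,4] grow to a threshold $\tau=O(n)$. Their method performed well numerically, but its iteration bound became worse. For feasible methods, large neighborhoods are known to be compatible with the classical worst-case bound [5]. Such comparisons of upper bounds, however, do not say how much a large neighborhood can save on a given problem.

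Instance-wise results began with the curvature integral of Sonnevend, Stoer and Zhao [6]. Allamigeon et al. [7] obtained lower bounds by counting the segments of any polygon in a wide neighborhood, a number now called the straight line complexity. The closest result to ours is due to Allamigeon, Dadush, Loho, Natura and Végh [8]. Their feasible small-neighborhood method needs at most $O(n^{3/2}\log n)$ times as many iterations as any such polygon has segments. Dadush, Ma, Natura and Végh [10] obtained faster running times in this setting. They also showed that the trust-region method of [9] is optimal within the small neighborhood, up to a constant factor.

In this paper we show that the saving is governed by the threshold rather than by the dimension. Let $N$ be the least number of segments with which a polygon in the $\tau$-neighborhood reduces the barrier parameter by $e^{-L}$. For the kernels $\psi_q$ of [1] with $q\ge2$, one small-neighborhood algorithm needs
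$$O\big(N\sqrt\tau\log\tau+\min\{N\tau,\sqrt{N\tau L}\}\big)$$
iterations, simultaneously for all $\tau\ge2$. Thus the saving never exceeds a factor $O(\tau)$, and it is at most $O(\sqrt\tau\log\tau)$ if $N\ge L$. Examples with $N\le2$ show that every term is needed, including the logarithm.

As a special case, the factor $O(n^{3/2}\log n)$ of [8] becomes $O(n)$, and this cannot be improved within the small neighborhood. This comparison concerns iteration counts. An iteration in [8] takes strongly polynomial time, whereas ours solves $O(\log(2+L))$ Newton systems. The competing polygon may use arbitrary directions, but its segments must lie entirely in the neighborhood. As in the analysis of [1], its residuals must be proportional to the barrier parameter.

Several ingredients have predecessors. We take the longest admissible Newton step, as in [11]. Very long steps use a partition of the variables, as in [8,9,12]. Bounding the length of a path through a barrier function and the Cauchy–Schwarz inequality is in the spirit of [13]. The main new tool is an identity, Lemma 5.1, for the speed of the homotopy path *relative to an arbitrary segment*.

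Sections 2 and 3 fix the notation and the neighborhoods. Section 4 presents the algorithm and reduces its analysis to counting the nearly straight pieces of the path. Sections 5 and 6 carry out this count. Section 7 gives the iteration bound, and Sect. 8 shows that it is sharp.

## 2 Notations

Products, quotients, roots and logarithms of vectors are taken coordinatewise. We write $\mathbf e$ for the all-one vector, $\sum z$ for the sum of the coordinates of $z$, and $\|z\|$ for the Euclidean norm. The letter $C$ denotes an absolute constant that may change between occurrences. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute as well.

For $z>0$ let $\varphi(z):=z-1-\log z$. We use the elementary inequalities
$$\min\{|z-1|,|z-1|^2\}\le4\varphi(z),\qquad -\log z\le1+\varphi(z),\qquad z\le2+2\varphi(z).\tag{1}$$
Considering $z\in[1/2,2]$ and its complement separately gives $|z-1|+|\log z|\le C(\sqrt{\varphi(z)}+\varphi(z))$. Hence
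$$a\,(|z-1|+|\log z|)\le C\,(a^2+\varphi(z)),\qquad 0\le a\le1.\tag{2}$$
It also follows that a positive vector with $\sum\varphi(z)\le\tau$, $\tau\ge1$, has $\|\log z\|\le C\tau$. Finally, $\|z-\mathbf e\|\le e^{\|\log z\|}-1$.

## 3 Neighborhoods Based on Kernel Functions

Let $A$ have full row rank and $n$ columns. The problems are
$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{D}$$
The starting triple $(x^0,y^0,s^0)$ is *centered*: $x^0,s^0>0$ and $x^0s^0=\mu^0\mathbf e$. Its residuals $r_b^0=b-Ax^0$ and $r_c^0=c-A^Ty^0-s^0$ may vanish. For $\mu=\nu\mu^0$, $0<\nu\le1$, put
$$\mathcal A_\mu:=\{(x,s): Ax=b-\nu r_b^0,\ \ A^Ty+s=c-\nu r_c^0\text{ for some }y\}.$$
All these affine spaces are parallel to $\mathcal V:=\ker A\times\operatorname{range}A^T$, and
$$\Delta x^T\Delta s=0\qquad\text{for }(\Delta x,\Delta s)\in\mathcal V.\tag{3}$$
Property (3) is preserved if we interchange $x_i$ and $s_i$ for some indices. It is also preserved if we multiply $x$ and $s$ by positive vectors whose product is a multiple of $\mathbf e$.

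Fix an optimal pair $(x^*,s^*)$. The pair $\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$ is positive and lies in $\mathcal A_\mu$. Therefore $\mathcal A_\mu$ contains a unique positive pair $(x(\mu),s(\mu))$ with $x(\mu)s(\mu)=\mu\mathbf e$ [14, Theorem II.4]. These *$\mu$-centers* form the homotopy path, which is smooth by the implicit function theorem. We set
$$\omega:=\sum\left(\frac{x^*}{x^0}+\frac{s^*}{s^0}\right).$$
For a feasible start, (3) gives $\omega=n$. For the *standard start* $x^0=s^0=\zeta\mathbf e$ with $\zeta\ge\|x^*+s^*\|_\infty$, we have $\omega\le n$.

A *point* is a triple $(x,s,\mu)$ with $x,s>0$, $0<\mu\le\mu^0$ and $(x,s)\in\mathcal A_\mu$. The points form a convex set. Given $L>0$, a *trajectory* is a polygon in this set that begins at $(x^0,s^0,\mu^0)$ and ends with $\mu\le e^{-L}\mu^0$. Feasibility steps and centering steps are examples of segments. The *small neighborhood* consists of the points with
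$$\delta(x,s,\mu):=\|xs/\mu-\mathbf e\|\le1/4.$$

By a *kernel function* we mean a twice differentiable function $\psi$ on $]0,\infty[$ with $\psi(1)=\psi'(1)=0$ and
$$\psi''\ge1,\qquad z\psi''(z)+\psi'(z)\ge0\ \ (z<1),\qquad \psi(z)\le\tfrac12(z^2-1)\ \ (z\ge1).$$
This includes the eligible kernels considered in [1], in particular
$$\psi_1(z)=\frac{z^2-1}2-\log z,\qquad \psi_q(z)=\frac{z^2-1}2+\frac{z^{1-q}-1}{q-1}\quad(q>1).$$
The barrier function is $\Phi(x,s,\mu):=\sum\psi(\sqrt{xs/\mu})$. We denote by $N_\psi(\tau,L)$ the least number of segments of a trajectory on which $\Phi\le\tau$ everywhere.

Let $\chi$ be the inverse of $\psi$ on $]0,1]$. For $q\ge2$ and $z\le1$ we have $\psi_q(z)\ge1/z-3/2$, so in that case
$$\chi(\tau)\ge1/(\tau+3/2).\tag{4}$$

**Lemma 3.1** *If $\Phi(x,s,\mu)\le\tau$, then $\sum\varphi(xs/\mu)\le C\tau$ and $xs/\mu\ge\chi(\tau)^2\mathbf e$.*

*Proof* The second claim is immediate. For $z\ge1/e$ we have $\varphi(z^2)\le C(z-1)^2\le2C\psi(z)$. The function $u\mapsto\psi(e^{-u})$ is convex for $u\ge0$ and vanishes at $0$. For $z<1/e$ this gives
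$$\psi(z)\ge\psi(1/e)\log(1/z)\ge\tfrac12(1-1/e)^2\log(1/z),$$
whereas $\varphi(z^2)\le2\log(1/z)$. □

**Lemma 3.2** *For a point $(\hat x,\hat s,\mu)$ put $f=\hat x/x(\mu)$, $g=\hat s/s(\mu)$ and $r=fg=\hat x\hat s/\mu$. Then*
$$\sum(f+g)=n+\sum r,\qquad \sum\varphi(f)+\sum\varphi(g)=\sum\varphi(r).$$

*Proof* Both statements are equivalent to $\sum(f-\mathbf e)(g-\mathbf e)=0$, which follows from (3). □

## 4 A Small-Neighborhood IIPM for LO

### 4.1 An Iteration of the Algorithm

For any positive $\tilde x,\tilde s$, let $\mathcal N(\tilde x,\tilde s;\mu^+)$ be the unique $(x^+,s^+)\in\mathcal A_{\mu^+}$ with
$$\tilde s(x^+-\tilde x)+\tilde x(s^+-\tilde s)=\mu^+\mathbf e-\tilde x\tilde s.\tag{5}$$
This is the usual full Newton step. Equation (5) can be rewritten as $x^+s^+-\mu^+\mathbf e=(x^+-\tilde x)(s^+-\tilde s)$.

Let $(x,s,\mu)$ be the current point. A candidate $(x^+,s^+,\mu^+)$ is *acceptable* if
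$$\delta(x^+,s^+,\mu^+)\le1/8,\qquad\|(x^+-x)(s^+-s)\|\le\mu/8.$$

The *ordinary candidates* are $\mathcal N(x,s;\mu^+)$ with $\mu/4\le\mu^+\le\mu$. They depend affinely on $\mu^+$, and their acceptability is a quartic inequality in $\mu^+$. The smallest acceptable $\mu^+$ can therefore be found with one factorization.

If this value is $\mu/4$, we give its candidate the number $1$ and put $B:=\{i:x_i^+/x_i\ge s_i^+/s_i\}$. For $j\ge2$ and $\lambda=4^{-j}$, the *extrapolated candidate* with number $j$ is $\mathcal N(\tilde x,\tilde s;\lambda\mu)$, where
$$(\tilde x_i,\tilde s_i)=(x_i,\lambda s_i)\ \ (i\in B),\qquad(\tilde x_i,\tilde s_i)=(\lambda x_i,s_i)\ \ (i\notin B).$$
Let $j_{\max}$ be the least $j$ with $4^{-j}\mu\le e^{-L}\mu^0$. Doubling followed by bisection finds an acceptable number $j\le j_{\max}$ such that $j=j_{\max}$ or $j+1$ is not acceptable. This takes $O(1+\log j)$ Newton systems and does not require acceptability to be monotone in $j$.

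**Fig. 1** Algorithm

```
Input: a centered start (x0, s0, μ0); a number L > 0.
begin
  (x, s, μ) := (x0, s0, μ0);
  while μ > exp(-L) μ0
    select the acceptable ordinary candidate with smallest μ+;
    if μ+ = μ/4, replace it by candidate j, found as above;
    move to the selected candidate;
    centering: twice set (x, s) := N(x, s; μ);
  endwhile
end
```

### 4.2 Analysis of an Iteration

From now on $\eta:=2^{-12}$.

**Lemma 4.1** *Every step lies entirely in the small neighborhood, and every iteration starts with $\delta\le\eta$. A run of $K$ iterations solves $O(K\log(2+L/K))$ Newton systems.*

*Proof* Consider an acceptable step from a point with $\delta\le1/8$. At the fraction $\alpha$ of the step,
$$x_\alpha s_\alpha-\mu_\alpha\mathbf e=(1-\alpha)(xs-\mu\mathbf e)+\alpha(x^+s^+-\mu^+\mathbf e)-\alpha(1-\alpha)(x^+-x)(s^+-s).$$
The norm of this vector is at most $\mu_\alpha/8+(1-\alpha)\mu/8\le\mu_\alpha/4$. In particular, no coordinate vanishes along the step.

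In a centering step, the vectors $\sqrt{s/x}\,\Delta x$ and $\sqrt{x/s}\,\Delta s$ are orthogonal, with sum $(\mu\mathbf e-xs)/\sqrt{xs}$. Hence $\|\Delta x\Delta s\|\le\mu\delta^2/(2-2\delta)\le\mu\delta^2$. The step is therefore acceptable, and its new proximity is at most $\delta^2$. Two such steps reduce $1/8$ to $\eta$. This also shows that $\mu^+=\mu$ is always acceptable.

The selected numbers $j$ sum to at most $L+1$. The last claim follows from the concavity of the logarithm. □

We call a closed interval of $\mu$-values *flat* if
$$\|(x(\mu')-x(\mu))(s(\mu')-s(\mu))\|\le\eta\mu$$
for all $\mu'\le\mu$ in it. With
$$X:=x(\mu')/x(\mu),\qquad S:=s(\mu')/s(\mu),\qquad\lambda:=\mu'/\mu,\tag{6}$$
we have $XS=\lambda\mathbf e$, and the condition reads $\|(X-\mathbf e)(S-\mathbf e)\|\le\eta$.

**Lemma 4.2** *If $[\mu_1,\mu_2]$ is flat, at most two iterations start in $]\mu_1,\mu_2]$. Without extrapolated candidates, at most $1+\log_4(\mu_2/\mu_1)$ iterations do.*

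*Proof* Let an iteration start at $(x,s,\mu)$ with $\mu\in\,]\mu_1,\mu_2]$. Scale so that $\mu=1$ and $x(\mu)=s(\mu)=\mathbf e$. Since $\sum\varphi(xs)\le\eta^2$, Lemma 3.2 and (1) give $\|x-\mathbf e\|,\|s-\mathbf e\|\le2\eta$.

Let $\mu_1\le\lambda\le1$, and let $(X,S)$ be the $\lambda$-center. Flatness and $XS\le\mathbf e$ imply $X,S\le2\mathbf e$. Any Newton point $(x^+,s^+)=\mathcal N(\tilde x,\tilde s;\lambda)$ satisfies
$$\sqrt{\tilde s/\tilde x}\,(x^+-X)+\sqrt{\tilde x/\tilde s}\,(s^+-S)=\frac{(X-\tilde x)(S-\tilde s)}{\sqrt{\tilde x\tilde s}}.\tag{7}$$
By (3), the two terms on the left are orthogonal. Neither is therefore longer than the right-hand side.

Suppose that $\lambda\ge1/4$ and $(\tilde x,\tilde s)=(x,s)$. Then $\|(X-x)(S-s)\|\le6\eta$, so (7) gives $\|x^+-X\|,\|s^+-S\|\le7\eta$. Hence
$$\|(x^+-x)(s^+-s)\|=\|x^+s^+-\lambda\mathbf e\|\le29\eta\le\lambda/8,$$
and the candidate is acceptable. This proves the second claim. It also shows that an iteration starting at $\mu\le4\mu_1$ ends at or below $\mu_1$.

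Now suppose that $\mu_1\le\lambda\le1/4$. Then $\min(X,S)\le\mathbf e/2$, so flatness gives $\|\max(X,S)-\mathbf e\|\le2\eta$. Thus $|X_i-S_i|\ge1/2-2\eta$. By continuity, the set $\{i:X_i>S_i\}$ is the same for all such $\lambda$. By the estimates for $\lambda=1/4$, it equals $B$.

Interchange $x_i$ and $s_i$ for $i\notin B$. Then $(\tilde x,\tilde s)=(x,\lambda s)$, $\|X-\mathbf e\|\le2\eta$ and $\|S/\lambda-\mathbf e\|\le3\eta$. Since $\|(X-x)(S/\lambda-s)\|\le20\eta^2$, equation (7) gives
$$\|x^+-X\|\le\eta,\qquad\|(s^+-S)/\lambda\|\le\eta.$$
It follows that $\delta(x^+,s^+,\lambda)\le5\eta$ and $\|(x^+-x)(s^+-s)\|\le10\eta$. So every number $j$ with $4^{-j}\mu\ge\mu_1$ is acceptable. An iteration starting above $4\mu_1$ is therefore the last one, or it ends below $4\mu_1$. □

It remains to show that a segment in a large neighborhood can run alongside only a few flat pieces of the path.

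## 5 Some Technical Lemmas

In Sects. 5 and 6 we use the parameter $t=\log\mu$, and a dot denotes $d/dt$. Lengths of intervals refer to $t$, and $(x,s)$ denotes the center.

We fix a segment of points $(\hat x,\hat s,\mu)$, where $\hat x$ and $\hat s$ are affine in $\mu$ and $t\in[t_0,t_1]$. With $f,g,r$ as in Lemma 3.2, we assume that
$$\sum\varphi(r)\le\tau,\qquad r\ge\gamma\mathbf e\qquad\text{on }[t_0,t_1],\tag{8}$$
where $\tau\ge1\ge\gamma>0$. Then also $\sum\varphi(f)+\sum\varphi(g)\le\tau$. Put $T:=t_1-t_0>0$, $d(t):=\min\{t-t_0,t_1-t\}$ and
$$p:=\dot{\hat x}/\hat x,\qquad w:=\dot{\hat s}/\hat s,\qquad\sigma:=\dot r/r=p+w-\mathbf e.$$
Because $\hat x$ and $\hat s$ are affine in $e^t$,
$$\dot p=p(\mathbf e-p)=pw-\sigma p,\qquad\dot w=w(\mathbf e-w)=pw-\sigma w.\tag{9}$$
Their positivity at both ends of the segment gives, for $d>0$,
$$-\frac1{e^d-1}\le p_i,\,w_i\le1+\frac1{e^d-1},\qquad\text{and so}\quad|p_i|,|w_i|\le1+\frac1d.\tag{10}$$

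The squared speed of the path relative to the segment is
$$E:=\|\dot f/f\|^2+\|\dot g/g\|^2.$$

**Lemma 5.1** *Let $G:=\sum\big(p\,\varphi(f)+w\,\varphi(g)\big)$. Then*
$$E+2\dot G=\sum R,\qquad R:=\sigma^2+2pw(r-\mathbf e)-2\dot p\log f-2\dot w\log g.$$

*Proof* Put $\alpha=\dot f/f$ and $\beta=\dot g/g$. Then $\alpha+\beta=\sigma$ and $E=\sum(\sigma^2-2\alpha\beta)$. The derivative of $(\hat x-x,\hat s-s)$ lies in $\mathcal V$. Dividing its two parts by $x$ and $s$, we obtain from (3)
$$\sum\big(\alpha+p(f-\mathbf e)\big)\big(\beta+w(g-\mathbf e)\big)=0.\tag{11}$$
The derivative of $\varphi(f)$ is $(f-\mathbf e)\alpha$. Using $\beta=\sigma-\alpha$ and (9), we find
$$\beta p(f-\mathbf e)+\tfrac{d}{dt}\big(p\,\varphi(f)\big)=\sigma p(f-\mathbf e)+\dot p\,\varphi(f)=pw(f-\mathbf e)-\dot p\log f.$$
The symmetric formula holds for $\alpha w(g-\mathbf e)$. Insert both into (11), and use $(f-\mathbf e)+(g-\mathbf e)+(f-\mathbf e)(g-\mathbf e)=r-\mathbf e$. The result is
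$$-\sum\alpha\beta+\dot G=\sum\big(pw(r-\mathbf e)-\dot p\log f-\dot w\log g\big),$$
which is equivalent to the claim. □

**Lemma 5.2** *Let $I\subseteq[t_0,t_1]$ have length $\ell$, and let $0<h\le1$. Suppose that*
$$h\|p\|_\infty\le2,\quad h\|w\|_\infty\le2\quad\text{on }I,\tag{12}$$
$$\int_I\big(E+h^2\|pw\|^2\big)\,dt\le C\tau/h.\tag{13}$$
*Then $I$ is a union of $O(1+\ell/h+\sqrt{\tau\ell/h})$ flat intervals.*

*Proof* Let $\eta_1$ be a small absolute constant. By the Cauchy–Schwarz inequality, we can split $I$ into the stated number of intervals, each of length at most $h$ and with $\int(\sqrt E+h\|pw\|)\le\eta_1$.

Take $t'\le t$ in one of them. Use the notation (6) and put $\theta=1-\lambda\le t-t'$. Then
$$X=(\mathbf e-\theta p(t))\,\frac{f(t)}{f(t')},\qquad S=(\mathbf e-\theta w(t))\,\frac{g(t)}{g(t')}.$$
The logarithms of the two quotients have norm at most $\eta_1$. With (12) this gives
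$$\|(X-\mathbf e)(S-\mathbf e)\|\le\theta^2\|p(t)w(t)\|+C\eta_1.$$
The derivative of $pw$ is $pw(2\mathbf e-p-w)$, so each $|p_iw_i|$ varies by at most a factor $e^6$ on $[t',t]$. Hence $\theta^2\|p(t)w(t)\|\le e^6h\int_{t'}^t\|pw\|\le e^6\eta_1$. For $\eta_1$ small enough, the interval is flat. □

For an interval $I\subseteq[t_0,t_1]$, consider its two endpoints and its midpoint. Let $M_i$ be the maximum of $|r_i-1|$ over these three points, and let $D_i$ be the sum of $\varphi(r_i)$ over them. By (1) and (8),
$$\min\{M_i,M_i^2\}\le4D_i,\qquad\sum D\le3\tau.\tag{14}$$

**Lemma 5.3**

*(a) If $I$ has length $h\le1$, then $|r_i-1|+h|\dot r_i|+h^2|r_ip_iw_i|\le CM_i$ on $I$.*

*(b) If $I=[t_0,t_1]$ and $T>2$, then $|r_i-1|\le18M_i$ and $|\dot r_i|+|r_ip_iw_i|\le18M_ie^{-d}$ on $I$. Moreover, $\dot r_i$ changes sign at most once.*

*Proof* The function $\mu(r_i-1)$ is a polynomial of degree at most two in $\mu$. Its coefficient of $\mu^2$ is $r_ip_iw_i/\mu$. Part (a) follows by Lagrange interpolation at three nodes whose distances are of order $h\mu$.

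For (b), write $r_i-1=a_0e^{t_0-t}+a+a_1e^{t-t_1}$. The last term equals $r_ip_iw_i$. With $\bar t$ the midpoint and $\rho=e^{-T/2}<1/e$,
$$r_i(t_0)-r_i(\bar t)=(1-\rho)(a_0-\rho a_1),\qquad r_i(t_1)-r_i(\bar t)=(1-\rho)(a_1-\rho a_0).$$
Thus $|a_0|,|a_1|\le2M_i/(1-\rho)^2\le6M_i$. Evaluation at $\bar t$ gives $|a|\le6M_i$. All claims follow from this representation. □

**Lemma 5.4** *Every interval of length at most $\eta/(5(n+\omega)^2)$ is flat.*

*Proof* Put $(\bar x,\bar s)=\nu(x^0,s^0)+(1-\nu)(x^*,s^*)$. Lemma 3.2 gives
$$\sum(\bar x/x+\bar s/s)=n+\nu n+(1-\nu)\omega\le2n+\omega.$$
Moreover, $|\dot{\bar x}|=\nu|x^0-x^*|\le(1+\omega)\bar x$, and likewise for $\bar s$. Hence $W:=\|\dot{\bar x}/x\|+\|\dot{\bar s}/s\|\le2(n+\omega)^2$.

The vectors $(\dot x-\dot{\bar x})/x$ and $(\dot s-\dot{\bar s})/s$ are orthogonal. Since $\dot x/x+\dot s/s=\mathbf e$, their sum has norm at most $\sqrt n+W$. Therefore $\|\dot x/x\|$ and $\|\dot s/s\|$ are at most $\sqrt n+2W\le5(n+\omega)^2$. On an interval of the stated length we get $\|\log X\|,\|\log S\|\le\eta$, which implies flatness. □

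## 6 The Homotopy Path Alongside a Segment

We treat three regions in turn: the ends of the segment, its middle, and the core of a very long segment.

### 6.1 The Ends

**Lemma 6.1** *The set $\{t:d(t)\le1\}$ is a union of $O\big(\sqrt\tau\,(1+\log\min\{\tau/\gamma,n+\omega\})\big)$ flat intervals.*

*Proof* Call an interval $I$ *regular* if its length $h$ is at most $1$ and (12) holds with this $h$. We first show that a regular interval satisfies (13).

Put $m_i=\min\{1,M_i\}$, so that $\sum m^2\le12\tau$ by (14). On $I$ we have
$$h|\sigma_i|+h^2|p_iw_i|\le Cm_i.$$
Indeed, if $M_i$ is below a suitable absolute constant, then Lemma 5.3(a) gives $r_i\ge1/2$ and hence the inequality. Otherwise the inequality follows from (12). By (9), also $h^2(|\dot p_i|+|\dot w_i|)\le Cm_i$. Now (2) yields
$$h^2|R_i|\le C\big(m_i^2+\varphi(r_i)+\varphi(f_i)+\varphi(g_i)\big).$$
Thus $\sum R\le C\tau/h^2$ and $h^2\|pw\|^2\le C\tau/h^2$. Since $|G|\le2\tau/h$, integrating Lemma 5.1 gives (13). By Lemma 5.2, a regular interval is a union of $O(\sqrt\tau)$ flat intervals.

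Let $h_0=\min\{1,T/2\}$. By (10), the intervals $t_0+[2^{-k-1}h_0,2^{-k}h_0]$, $k\ge0$, are regular. After $k$ of them, the interval $I_k=t_0+[0,2^{-k}h_0]$ remains. By Lemma 5.4, it is flat once $2^k\ge C(n+\omega)^2$.

Alternatively, apply Lemma 5.3(a) to $I_0$, where $M_i\le C\tau$ and $r_i\ge\gamma$. This gives $h_0|\sigma_i|+h_0^2|p_iw_i|\le C\tau/\gamma$. Since $p_i^2+w_i^2=(1+\sigma_i)^2-2p_iw_i$, we obtain $h_0|p_i|,h_0|w_i|\le C\tau/\gamma$. So $I_k$ is regular once $2^k\ge C\tau/\gamma$.

We stop at the first $k$ for which either alternative applies. The end $t_1$ is treated in the same way. □

### 6.2 The Middle

In this subsection and the next, $T>2$, and $M_i,D_i$ refer to the whole interval $[t_0,t_1]$.

**Lemma 6.2** *The interval $I=[t_0+1,t_1-1]$ satisfies (12) and (13) with $h=1$.*

*Proof* Condition (12) follows from (10). Consequently $|\sigma_i|\le5$, $|\dot p_i|+|\dot w_i|\le12$ and $|G|\le2\tau$ on $I$. We prove, for each $i$,
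$$\int_I\big(|R_i|+p_i^2w_i^2\big)\le CD_i+C\int_Ie^{-d}\big(\varphi(f_i)+\varphi(g_i)\big).\tag{15}$$
Since $\int e^{-d}\le2$, the right-hand sides sum to $O(\tau)$, and Lemma 5.1 then gives (13). We drop the index $i$.

*Case 1: $M\le1/36$.* Lemma 5.3(b) gives $|r-1|\le18M\le1/2$. Together with (9), it shows that $|\sigma|$, $|pw|$, $|\dot p|$ and $|\dot w|$ are at most $CMe^{-d}$. Since $M^2\le4D$, inequality (15) follows from (2).

*Case 2: $M>1/36$.* Now $1+M\le CD$. From (9) and (10) we get $\dot p,\dot w\ge-3e^{-d}$ on $I$. The second derivative of $\log r$ is $\dot\sigma=\dot p+\dot w$. Therefore
$$H(t):=\log r(t)+6\big(e^{t_0-t}+e^{t-t_1}\big)$$
is convex on $I$. Lemma 5.3(b) gives $H\le CD$, and (1) gives $H(\bar t)\ge-1-D$ at the midpoint $\bar t$. By convexity, $H(t)\ge2H(\bar t)-H(2\bar t-t)\ge-CD$. As $\dot r$ changes sign at most once, we conclude that
$$|\log r|\le CD\ \text{ on }I,\qquad\int_I|\sigma|\le CD.$$

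Put $V=|\dot p|+|\dot w|$, so that $V\le\dot\sigma+12e^{-d}$. Integration by parts gives
$$\int_I(d-1)\dot\sigma=\log r(t_0+1)+\log r(t_1-1)-2\log r(\bar t).$$
Hence
$$\int_IV\le C,\qquad\int_Id\cdot V\le CD.\tag{16}$$
By (9), $\int_I|pw|\le CD$. By Lemma 5.3(b), $\int_I|rpw|\le CD$. This bounds the integrals of $\sigma^2$, $p^2w^2$ and $|pw(r-1)|$ by $CD$.

It remains to bound the logarithmic terms of $R$. We use $\log z\le d+e^{-d}z$ and $\log f+\log g=\log r$. With (1), they give
$$|\log f|,\ |\log g|\ \le\ |\log r|+d+e^{-d}(f+g)\ \le\ CD+d+2e^{-d}\big(\varphi(f)+\varphi(g)\big).$$
Multiplying by $V$ and using (16) and $V\le12$ proves (15). □

### 6.3 The Core

Lemmas 5.2 and 6.2 give a count that grows with $T$. Far from the ends, a two-point inequality removes this dependence.

**Lemma 6.3** *There is an absolute constant $C_0\ge1$ such that the core $\{t:d(t)\ge C_0\tau\}$ is a union of $O(\tau)$ flat intervals.*

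*Proof* Below, the constants $C$ do not depend on $C_0$. By (1), $r\ge e^{-\tau-1}\mathbf e$, and by (14), $\|M\|\le C\tau$. Lemma 5.3(b) and (9) therefore give
$$\|\sigma\|+\|p(\mathbf e-p)\|\le C\tau e^{\tau-d}$$
on the core. If $C_0$ is large, no $p_i$ takes the value $1/2$ there. Interchange $x_i$ and $s_i$, and likewise $\hat x_i$ and $\hat s_i$, whenever $p_i>1/2$. Afterwards
$$\|p\|+\|w-\mathbf e\|\le C\tau e^{\tau-d}.$$

Take $t'<t$ in the core, use the notation (6), and put $\theta=1-\lambda$. We have $\int_{t'}^te^{-d}\le4\theta e^{-C_0\tau}$. Integrating the last estimate gives
$$\frac{\hat x(t')}{\hat x(t)}=\mathbf e+\alpha,\qquad\frac{\hat s(t')}{\hat s(t)}=\lambda(\mathbf e+\beta),\qquad\|\alpha\|,\|\beta\|\le\theta\varepsilon,$$
where $\varepsilon:=C\tau e^{(1-C_0)\tau}\le1/2$.

Let $f,g$ denote the values at $t$. Since $X=(\mathbf e+\alpha)f/f(t')$, the vectors $\log f$, $\log g$ and $\log X$ have norm at most $C\tau$. So $f$, $g$, $X$, $X^{-1}$ and $gX$ all lie within distance $e^{C\tau}$ of $\mathbf e$.

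Apply (3) to the difference of the values of $(x-\hat x,s-\hat s)$ at $t'$ and at $t$. After division by $x(t)$ and $s(t)$, and with $S=\lambda/X$, it reads
$$\sum\big(X-\mathbf e-f\alpha\big)\big(\lambda(X^{-1}-\mathbf e)+\theta(g-\mathbf e)-\lambda g\beta\big)=0.$$
Here $(X-\mathbf e)(X^{-1}-\mathbf e)\le0$. By the Cauchy–Schwarz inequality, the terms containing $\alpha$ or $\beta$ total at most $\theta\varepsilon e^{C\tau}$ in absolute value. Dividing by $\theta$ gives
$$\sum(X-\mathbf e)(g-\mathbf e)\ge-\varepsilon e^{C\tau}.$$

Next, $g(t')=gX(\mathbf e+\beta)$, so
$$\varphi(g(t'))-\varphi(g)=\varphi(X)+(X-\mathbf e)(g-\mathbf e)+(gX-\mathbf e)\beta+\varphi(\mathbf e+\beta).$$
Put $\eta_2=\eta^2/128$. We can choose $C_0$ so large that, for all $\tau\ge1$, summing this identity yields
$$\sum\varphi(g(t'))-\sum\varphi(g(t))\ge\sum\varphi\big(x(t')/x(t)\big)-\eta_2.\tag{17}$$

Start at the upper end $t$ of the core. Decrease $t'$ until $\sum\varphi(x(t')/x(t))$ first reaches $2\eta_2$, cut there, and repeat. By (17), each completed interval increases $\sum\varphi(g)$ by at least $\eta_2$. This sum stays in $[0,\tau]$, so there are $O(\tau)$ intervals.

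By (1), on each interval the quotient of $x$ by its value at the upper end is within $\sqrt{8\eta_2}=\eta/4$ of $\mathbf e$. Any two points of the interval therefore satisfy $\|X-\mathbf e\|\le\eta$ and $0<S=\lambda/X\le2\mathbf e$. Hence the interval is flat. □

**Theorem 6.4** *Under (8), the interval $[t_0,t_1]$ is a union of*
$$O\Big(\sqrt\tau\,\big(1+\log\min\{\tau/\gamma,\ n+\omega\}\big)+\min\{\tau,\sqrt{\tau T}\}\Big)$$
*flat intervals.*

*Proof* Lemma 6.1 covers $\{d\le1\}$, which is everything if $T\le2$. Otherwise, $\{1\le d\le C_0\tau\}$ consists of at most two intervals, each of length $\ell\le\min\{T,2C_0\tau\}$. By Lemmas 5.2 and 6.2, each needs $O(1+\ell+\sqrt{\tau\ell})=O(1+\min\{\tau,\sqrt{\tau T}\})$ flat intervals. The core is empty unless $T\ge\tau$, and in that case Lemma 6.3 applies. □

## 7 Iteration Bound of the IIPM

**Theorem 7.1** *Let (P) and (D) be feasible, let the start be centered, and let $L>0$. For any kernel function $\psi$ and any $\tau\ge2$, put*
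$$N=N_\psi(\tau,L),\qquad\Lambda=1+\log\min\{\tau/\chi(\tau),\ n+\omega\}.$$
*The algorithm of Fig. 1 stays in the small neighborhood and stops after*
$$K=O\Big(N\sqrt\tau\,\Lambda+\min\{N\tau,\sqrt{N\tau L}\}\Big)\tag{18}$$
*iterations. It solves $O(K\log(2+L/K))$ Newton systems. Without extrapolated candidates, each iteration needs three factorizations, and (18) holds with an additional term $L$.*

*Proof* Take a trajectory with $N$ segments on which $\Phi\le\tau$. From each segment keep the part on which $\mu$ is at least $e^{-L}\mu^0$ and attains new minimal values. Discard parts that do not change $\mu$. The remaining parts divide $[e^{-L}\mu^0,\mu^0]$ into at most $N$ intervals, whose lengths $T_k$ in the parameter $t$ sum to $L$.

By Lemma 3.1, each part satisfies (8) with $C\tau$ in place of $\tau$ and $\gamma=\chi(\tau)^2$. Apply Theorem 6.4 to each part, and use $\sum_k\sqrt{T_k}\le\sqrt{NL}$. The total number of flat intervals is then bounded as in (18). Lemmas 4.1 and 4.2 complete the proof. □

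The algorithm does not depend on $\psi$ or $\tau$, so the bound holds for all of them at once. The choice $L=\log(\max\{2n\mu^0,\|r_b^0\|,\|r_c^0\|\}/\varepsilon)$ makes $x^Ts$ and both residual norms at most $\varepsilon$.

**Corollary 7.2** *Let the assumptions of Theorem 7.1 hold.*

*(a) If $\psi=\psi_q$ with $q\ge2$, then*
$$K=O\big(N\sqrt\tau\log\tau+\min\{N\tau,\sqrt{N\tau L}\}\big).$$
*In particular $K=O(\tau N)$, and $K=O(N\sqrt\tau\log\tau)$ if $N\ge L$.*

*(b) If the start is feasible or standard and $\tau\ge\log^2(2n)$, then $K=O(\tau N)$ for every kernel function, including $\psi_1$.*

*Proof* In (a), inequality (4) gives $\Lambda=O(\log\tau)$. In (b), $\omega\le n$ gives $\Lambda=O(\sqrt\tau)$. □

For a feasible start and $0<\gamma<1$, the usual *wide neighborhood* $\mathcal W(\gamma)$ consists of the points with $\mu=x^Ts/n$ and $xs\ge\gamma\mu\mathbf e$. By (3), $x^Ts$ is affine along every segment of feasible pairs, so this choice of $\mu$ agrees with our notion of a segment.

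**Corollary 7.3** *Let the start be feasible and centered. If $\mathcal W(\gamma)$ contains a trajectory with $N$ segments, then $K=O(nN\log(e/\gamma))$.*

*Proof* On $\mathcal W(\gamma)$, the barrier function of $\psi_1$ equals $-\frac12\sum\log(xs/\mu)\le\frac n2\log(1/\gamma)$. Apply Corollary 7.2(b) with $\tau=2n\log(e/\gamma)$. □

## 8 Sharpness of the Bounds

The following lower bounds apply to every trajectory in the small neighborhood, however its directions are computed.

### 8.1 Neighborhoods Based on Kernel Functions

**Theorem 8.1** *For every $\tau$ above an absolute constant and every $L\ge1$, there are feasible problems (P), (D) and a centered start with the following properties. For every kernel function, $N_\psi(\tau,L)\le2$. Every trajectory in the small neighborhood has*
$$\Omega\big(\sqrt\tau\log\tau+\min\{\tau,\sqrt{\tau L}\}\big)$$
*segments.*

*Proof* It suffices to give one example for each of the two terms. In both, $\mu^0=1$, so $\mu=\nu$. We use that $xs\le2\mu\mathbf e$ in the small neighborhood, and that $\Phi\le x^Ts/(2\mu)$ whenever $xs\ge\mu\mathbf e$.

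*First example.* Put $m=\lfloor\min\{\tau,\sqrt{\tau L}\}/20\rfloor$, $H=\tau/m\ge20$ and $\kappa_j=e^{-20j/H}$. Then $\kappa_{m+1}\ge e^{-L}$. For each $\kappa\in\{\kappa_1,\dots,\kappa_m\}$, put $a=1+H(1/\kappa-1)$ and take an independent block
$$\min\{(H/a)x_1:\ x_1-x_2=-H,\ x\ge0\},\qquad x^0=(a,1),\quad s^0=(1/a,1).$$
Its optimal pair is $x^*=(0,H)$, $s^*=(H/a,0)$. On the segment from the start to this pair, every coordinate of $xs/\mu$ equals $\nu+(1-\nu)H\in[1,H]$. Thus $\Phi\le mH=\tau$, and one segment suffices.

In the block belonging to $\kappa$, every point satisfies
$$x_1-x_2=H(\mu/\kappa-1),\qquad s_1+s_2>\mu.$$
Suppose that a segment contains both levels $\mu=\kappa(1\pm9/H)$. Then $x_1\ge9$ at one of them and $x_2\ge9$ at the other. At $\mu=\kappa$ we get $x_1,x_2\ge9/2$, so $x_1s_1+x_2s_2>4\mu$. This point is outside the small neighborhood.

Both levels for $\kappa_j$ lie in $[\kappa_{j+1},\kappa_{j-1}]$. A segment in the small neighborhood therefore meets at most two of the levels $\kappa_0,\dots,\kappa_{m+1}$. More than $m/2$ segments are needed.

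*Second example.* Put $m=\lfloor\sqrt{\tau/360}\rfloor>120$, $J=\lfloor\log_{100}m\rfloor$ and $\varepsilon_j=100^j/m$. We use two disjoint families of labels, $k=-m,\dots,m$ and $j=1,\dots,J$. Each label $l$ has two variables $x_l^\pm\ge0$ with costs $c_l^\pm$, so $n\le6m$.

The constraints require all numbers $x_l^+-x_l^-+\beta_l$ to have one common value, denoted by $\xi$. The dual slacks are $s_l^\pm=c_l^\pm\mp\pi_l$, where $\sum\pi=0$. With $z=1+2m(1-\nu)$, the data are
$$\beta_k=k,\quad c_k^\pm=5,\qquad\qquad\beta_j=z/\varepsilon_j-m,\quad c_j^+=40z/\varepsilon_j,\quad c_j^-=0.$$
The problems (P) and (D) correspond to $\nu=0$.

For $\nu=1$, define a strictly feasible pair $(x^1,s^1)$ by
$$\xi=-m,\qquad x_k^+=1,\qquad x_j^+=\pi_j=\varepsilon_j,\qquad\pi_k=-\frac{\sum_j\varepsilon_j}{2m+1}.$$
We start at the center of the problems with $\nu=1$ for $\mu^0=1$. The data are affine in $\nu$, so they describe $\mathcal A_\nu$ for all $\nu\in\,]0,1]$.

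For $\nu=0$, an optimal pair is given by $\xi=0$, $x_l^\pm=\max\{\mp\beta_l,0\}$, $\pi_k=-5\operatorname{sign}k$ and $\pi_j=0$. Substitution shows that all coordinates of $x^1s^1$ and of $x^1s^*+x^*s^1$ lie in $[1,120m]$.

Now move from the start to $(x^1,s^1)$ at $\mu=1$, and then straight toward $(x^*,s^*)$.

- On the first segment, $xs\ge\mathbf e$ by the concavity of the geometric mean, and $x^Ts$ is affine.
- On the second segment, $xs/\mu=\nu x^1s^1+(1-\nu)(x^1s^*+x^*s^1)$.

On both, $\Phi\le60mn\le\tau$.

Consider next a trajectory in the small neighborhood. The least cost for a given $\xi$ is the convex function
$$W(\xi)=5\sum_k|\xi-k|+\sum_jc_j^+\max\{\xi-\beta_j,0\}.$$
Since $x^Ts\le2n\le12m$, weak duality gives $W(\xi)\le\min W+12m$ at every point of the trajectory. For each $j$, the trajectory passes through the following two levels, both of which have $\nu\ge1/2$.

- At $z=100^j/2$, we have $\beta_j=-m/2$ and $c_j^+=20m$. The slope of $W$ to the right of $-m/2$ is at least $5m$. Hence $\xi<-m/3$.
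- At $z=100^j$, the first $j$ terms of the second sum vanish for $\xi\le0$, and the others have total slope at most $m/2$. The first sum exceeds its value at $0$ by at least $5\xi^2$ for $|\xi|\le m$. Thus $W(-m/5)-W(0)\ge m^2/10>12m$. Hence $\xi>-m/5$.

So $\xi$ traverses $[-m/3,-m/5]$ at least $J$ times.

No segment can contain both $\xi=k-1$ and $\xi=k+1$ for a label $k$. Halfway between them we would have $x_k^\pm\ge1/2$ and $s_k^++s_k^-=10$, contradicting $xs\le2\mathbf e$. Each segment therefore covers a length of less than $3$ within $[-m,m]$. At least $2mJ/45=\Omega(\sqrt\tau\log\tau)$ segments are needed. □

### 8.2 The Wide Neighborhood

**Theorem 8.2** *For every $n$ divisible by $4$ there is a problem with $n$ variables and a feasible centered start such that, for all $L\ge5n$, the neighborhood $\mathcal W(1/2)$ contains a trajectory with two segments, whereas every trajectory in the small neighborhood has more than $n/4$ segments.*

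*Proof* For each $\kappa=10^{-5j}$, $j=1,\dots,n/4$, take an independent block with cost $x_3+x_4$ and constraints
$$x_1=\tfrac12+(x_3-x_4)/\kappa,\qquad x_2=\tfrac32-(x_3-x_4)/\kappa.$$
Its dual slacks satisfy $s_3=1-(s_1-s_2)/\kappa$ and $s_4=1+(s_1-s_2)/\kappa$. The line
$$\hat x=(\tfrac12,\tfrac32,\mu,\mu),\qquad\hat s=(\mu,\mu,1,1),$$
taken in every block, lies in $\mathcal W(1/2)$. We start at the center with $\mu^0=1$. The segment that joins it to this line at $\mu=1$ also lies in $\mathcal W(1/2)$, by the concavity of the geometric mean.

In the small neighborhood, $\frac34\mu\mathbf e\le xs\le\frac54\mu\mathbf e$. Within one block, (3) gives
$$x_3+x_4\le x^T\hat s+\hat x^Ts=x^Ts+4\mu\le9\mu.$$
Hence $x_1\le0.59$ at $\mu=\kappa/100$.

Also $|s_1-s_2|\le\kappa$, and $s_2\ge3\mu/8$ because $x_1+x_2=2$. At $\mu=14\kappa$ this gives $x_2/x_1\le\frac53s_1/s_2\le2$, and so $x_1\ge2/3$.

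An affine function of $\mu$ obeying these two bounds exceeds $2$ at $\mu=1000\kappa$, which is impossible for $x_1$. Thus no segment covers $[\kappa/100,1000\kappa]$. Each segment therefore meets at most one of the levels $10^{-5j-2}$, $j=0,\dots,n/4$. All of these lie in $[e^{-L},1]$. □

## 9 Conclusions

We have compared large and small neighborhoods on each individual instance. For the kernels $\psi_q$ with $q\ge2$, for large $\tau$ and for $L\ge1$, two segments in the $\tau$-neighborhood can replace at most
$$\Theta\big(\sqrt\tau\log\tau+\min\{\tau,\sqrt{\tau L}\}\big)$$
necessary small-neighborhood steps, and on suitable instances they do. For the wide neighborhood $\mathcal W(1/2)$ of the central path, the largest possible saving is a factor $\Theta(n)$.

The following questions remain open.

- For the logarithmic kernel, $\log(1/\chi(\tau))=O(\tau)$. Our results place the largest saving, over all dimensions and centered starts, between $\Omega(\tau)$ and $O(\tau^{3/2})$. Corollary 7.2(b) gives $O(\tau)$ only under its additional assumptions.
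- Section 8 shows that short trajectories exist in the large neighborhood. It does not show that a particular large-update algorithm finds them.
- Implementations, including that of [1], use different primal and dual step sizes. Their residuals are then not tied to one parameter, and our comparison does not cover them.

## References

1. Asadi, A., Roos, C.: Infeasible interior-point methods for linear optimization based on large neighborhood. J. Optim. Theory Appl. **170**, 562–590 (2016)
2. Roos, C.: A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization. SIAM J. Optim. **16**(4), 1110–1136 (2006)
3. Bai, Y., El Ghami, M., Roos, C.: A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization. SIAM J. Optim. **15**(1), 101–128 (2004)
4. Peng, J., Roos, C., Terlaky, T.: Self-Regularity: A New Paradigm for Primal-Dual Interior-Point Algorithms. Princeton University Press, Princeton (2002)
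5. Ai, W., Zhang, S.: An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP. SIAM J. Optim. **16**(2), 400–417 (2005)
6. Sonnevend, G., Stoer, J., Zhao, G.: On the complexity of following the central path of linear programs by linear extrapolation II. Math. Program. **52**, 527–553 (1991)
7. Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial. SIAM J. Appl. Algebra Geom. **2**(1), 140–178 (2018)
8. Allamigeon, X., Dadush, D., Loho, G., Natura, B., Végh, L.A.: Interior point methods are not worse than simplex. SIAM J. Comput. (2025). Preliminary version in FOCS 2022
9. Lan, G., Monteiro, R.D.C., Tsuchiya, T.: A polynomial predictor-corrector trust-region algorithm for linear programming. SIAM J. Optim. **19**(4), 1918–1946 (2009)
10. Dadush, D., Ma, H., Natura, B., Végh, L.A.: Trust region interior point methods: optimal $\ell_2$- and faster wide-neighborhood path following. In: Proceedings of STOC (2026)
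11. Gonzaga, C.C.: The largest step path following algorithm for monotone linear complementarity problems. Math. Program. **76**, 309–332 (1997)
12. Vavasis, S.A., Ye, Y.: A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120 (1996)
13. Nesterov, Yu., Nemirovski, A.: Primal central paths and Riemannian distances for convex sets. Found. Comput. Math. **8**, 533–560 (2008)
14. Roos, C., Terlaky, T., Vial, J.-Ph.: Interior Point Methods for Linear Optimization, 2nd edn. Springer, New York (2006)
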